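# Diagonal stability of the nonsymmetric block-structured systems arising from quadratic collocation of nonlocal diffusion on uniform grids

Claude

*Autonomous unpublished manuscript*

**Abstract.** Piecewise quadratic collocation of volume-constrained nonlocal diffusion produces block-structured matrices with off-diagonal entries of both signs. These matrices have been treated as nonsymmetric and indefinite [Chen, Cao, and Serra-Capizzano, arXiv:2202.11288]. We show that the indefiniteness comes only from the scaling of the rows. On a uniform Cartesian grid, in any dimension and on any bounded domain, multiplying each block row by an explicit positive number makes the symmetric part positive definite. This holds for every nonzero kernel $\gamma\ge0$ that is even in each coordinate and has $\int\min(1,|s|)\gamma\,ds<\infty$, with no relation between horizon and mesh size. If the kernel is also radial and nonincreasing, we prove stability and a sector condition with constants depending only on the dimension. For such kernels with a fixed integrable profile and horizon $\delta$, and for $C^4$ solutions, the discrete $L^2$ error is $\mathcal O(\min\{h^2,h^4/\delta^2\})$. In contrast, one-dimensional Gauss–Lobatto collocation of each degree $p\ge3$ is unstable for some smooth, even, nonnegative kernel with horizon proportional to $h$.

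## 1. Introduction

Collocation is attractive for nonlocal diffusion and peridynamics because each matrix entry requires only one integration [7]. With continuous piecewise quadratics in one dimension, the unknowns at the vertices and at the midpoints lead to a matrix

$$\mathcal A^N_h=\begin{pmatrix}A&B\\ C&D\end{pmatrix}\tag{1.1}$$

with Toeplitz blocks. Chen, Cao, and Serra-Capizzano [4] designed a fast algebraic multigrid method for such systems. They classify (1.1) as nonsymmetric and indefinite, and they note that it lacks a discrete maximum principle. Their two-grid analysis is carried out for a symmetric replacement $\mathcal A_h^S$.

The loss of the maximum principle is a recognized obstacle to the analysis of high-order discretizations of the strong form [7, 9]. Several ways around it are known.

- Galerkin methods inherit stability from the continuous problem [10], but require double integrals.
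- Quadrature-based differences retain nonnegative weights by using low-order interpolation [7].
- Leng, Tian, Trask, and Foster [9] proved stability of linear reproducing kernel collocation on Cartesian grids by comparing its scalar Fourier symbol with the Galerkin symbol. Their basis function has a nonnegative Fourier transform.
- Chen, Shi, and Yin [6], in the work closest to ours, estimated the truncation error of (1.1) for the constant kernel in one dimension. To obtain stability they changed the midpoint equations, which gives the M-matrix $\mathcal A_h^S$.

Quadratic collocation has also been analyzed for a weakly singular operator whose integral is restricted to an interval [5]. That operator is not considered here.

These approaches leave aside a basic question. *Is the indefiniteness of (1.1) a property of the scheme, or only of the relative scaling of its two block rows?*

In this work we show that it is due to the scaling alone. Halving the first block row of (1.1) makes its symmetric part positive definite. The same phenomenon occurs on uniform grids in every dimension, for every kernel satisfying (K1) below, with weights that depend on the kernel (Theorem 3.3). For radial nonincreasing kernels we deduce uniform stability and, for smooth solutions, convergence of the unmodified scheme (Theorems 4.5 and 4.7). To our knowledge, these are the first such results for general kernels and all ratios $\delta/h$, even in one dimension. In one dimension, degree two is the highest Gauss–Lobatto degree that is stable for all even kernels (Theorem 6.1).

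Weighting by an invariant measure is classical for Markov generators [1], as is the diagonal stability of M-matrices [2]. Both arguments need the sign condition that fails here. Our substitute for it is an inequality for quadratic interpolation, Lemma 3.1.

Section 2 introduces the systems and the weights. Section 3 proves positive definiteness, and Section 4 proves stability and convergence. Section 5 gives explicit constants for (1.1), and Section 6 treats higher degrees. We close with open problems.

## 2. Block-structured systems from quadratic collocation

### 2.1. The nonlocal model

Let $\Omega\subset\mathbb R^d$ be bounded. We consider

$$-\mathcal Lu=f\ \text{ in }\Omega,\qquad u=g\ \text{ outside }\Omega,\qquad \mathcal Lu(x)=\int_{\mathbb R^d}[u(x+s)-u(x)]\gamma(s)\,ds,\tag{2.1}$$

under one of two assumptions.

**(K1)** $\gamma\ge0$ is even in each coordinate, and $0<\int\min(1,|s|)\gamma(s)\,ds<\infty$.

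**(K2)** In addition to (K1), $\gamma$ is a nonincreasing function of $|s|$.

The integrability condition makes $\mathcal Lv$ well defined for bounded Lipschitz $v$. Assumption (K2) includes the constant kernel on a ball and the kernels $|s|^{-d-\sigma}$, $0<\sigma<1$, truncated or not.

The cells are $h(j+[0,1]^d)$, $j\in\mathbb Z^d$, and the nodes form the set $\mathcal N=\frac h2\mathbb Z^d$. Let $V_h$ consist of the continuous functions that belong on each cell to $\mathbb Q_2$, the polynomials of degree at most two in each variable. Its Lagrange basis is $\{\phi_y\}_{y\in\mathcal N}$ and its interpolation operator is $I_h$. We identify functions in $V_h$ with their nodal values. They are real unless stated otherwise.

The collocation solution $u_h\in V_h$ satisfies $-\mathcal Lu_h=f$ at the nodes in $\Omega$, and $u_h=g$ at all other nodes. Its matrix $\mathcal A_h$ is the principal submatrix, indexed by $\Omega\cap\mathcal N$, of

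$$\mathcal A=(\mathcal A_{xy})_{x,y\in\mathcal N},\qquad \mathcal A_{xy}=-\mathcal L\phi_y(x).$$

Replacing $\gamma(s)$ by $h^d\gamma(hs)$ and rescaling the grid leaves $\mathcal A$ unchanged. **We therefore take $h=1$ wherever $h$ is not displayed.**

### 2.2. The block symbol and the row weights

The *type* of a node $x$ is the set $\alpha=\{k:x_k\in\mathbb Z\}\subseteq\{1,\dots,d\}$. Cell centers have type $\emptyset$. The nodes of type $\alpha$ form a translate $\mathcal N_\alpha$ of $\mathbb Z^d$, so $\mathcal A$ consists of $2^d\times2^d$ multilevel Toeplitz blocks. Its rows are absolutely summable by (K1).

Write $u_\alpha=u|_{\mathcal N_\alpha}$ and $\hat u_\alpha(\theta)=\sum_{x\in\mathcal N_\alpha}u(x)e^{-i\theta\cdot x}$ for $\theta\in[-\pi,\pi]^d$. The mesh is symmetric about each node, so $\mathcal A$ acts on $\hat u$ through the continuous symbol

$$F_{\alpha\beta}(\theta)=\sum_{y\in\mathcal N_\beta}\mathcal A_{xy}\cos\big(\theta\cdot(y-x)\big),\qquad x\in\mathcal N_\alpha .\tag{2.2}$$

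We write $\|\cdot\|$ for both the $\ell^2$ norm and the normalized $L^2$ norm in $\theta$.

Individual basis functions may change sign, but their sums over a type do not. In local coordinates $\xi\in[-1,1]^d$ on a cell,

$$\Phi_\beta:=\sum_{y\in\mathcal N_\beta}\phi_y=\prod_{k\in\beta}\xi_k^2\prod_{k\notin\beta}(1-\xi_k^2).$$

Put $q_{\alpha\beta}=\mathcal L\Phi_\beta(x)=-F_{\alpha\beta}(0)$, where $x\in\mathcal N_\alpha$. For $\alpha\ne\beta$ we have $q_{\alpha\beta}=\int\Phi_\beta(x+s)\gamma\,ds>0$. Also $\sum_\beta q_{\alpha\beta}=0$. By the Perron–Frobenius theorem, the system

$$\sum_\alpha w_\alpha q_{\alpha\beta}=0\quad\text{for all }\beta,\qquad w_\emptyset=1,\tag{2.3}$$

has a unique solution, and this solution is positive. For $d=1$ the vertex weight is

$$w_{\{1\}}=\frac{\int t^2\,\gamma(s)\,ds}{\int t(1-t)\,\gamma(s)\,ds},\qquad t=\operatorname{dist}(s/h,\mathbb Z).\tag{2.4}$$

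Let $\mathcal W$ be the diagonal matrix with entry $w_\alpha$ at the nodes of type $\alpha$. For compactly supported $u,v\in V_h$, set $a(u,v)=(\mathcal W\mathcal Au,v)$.

## 3. Positive definiteness of the scaled system

Throughout this section we assume (K1). For $\epsilon\in\{\pm1\}^d$ let $\epsilon s=(\epsilon_ks_k)_k$, and define

$$S_sv(x)=2^{-d}\sum_\epsilon v(x+\epsilon s).$$

Then $\mathcal Lv=\int(S_sv-v)\gamma\,ds$. For $|t|\le1$, define probability weights on $\{-1,0,1\}$ by $m_t(0)=1-t^2$ and $m_t(\pm1)=t^2/2$. These are the even parts of the three quadratic Lagrange polynomials.

**Lemma 3.1.** *Let $u\in V_h$ have compact support. For every type $\alpha$ and every $s\in\mathbb R^d$,*

$$\sum_{x\in\mathcal N_\alpha}S_s(u^2)(x)\le\sum_{x\in\mathcal N_\alpha}S_sI_h(u^2)(x).$$

*Proof.* For $P(t)=c_0+c_1t+c_2t^2$ and $|t|\le1$,

$$\sum_{z=-1}^1m_t(z)P(z)^2-\frac{P(t)^2+P(-t)^2}2=c_2^2\,t^2(1-t^2)\ge0 .$$

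The weights are nonnegative, so this inequality can be applied in one variable after another. For $P\in\mathbb Q_2$ and $\xi\in[-1,1]^d$ we obtain

$$2^{-d}\sum_\epsilon P(\epsilon\xi)^2\le\sum_{z\in\{-1,0,1\}^d}\prod_km_{\xi_k}(z_k)\,P(z)^2=2^{-d}\sum_\epsilon I(P^2)(\epsilon\xi),\tag{3.1}$$

where $I$ is interpolation on the reference cell.

By continuity we may assume that $\mathcal N_\alpha+s$ avoids the cell boundaries. It then has exactly one point in each cell, always with the same local coordinate $\xi$. The mesh is invariant under coordinate reflections about any node, so the points of $\mathcal N_\alpha+\epsilon s$ have local coordinate $\epsilon\xi$. Summing (3.1) over the cells proves the claim. □

For compactly supported $u\in V_h$, define

$$e_\alpha(s)=\sum_{x\in\mathcal N_\alpha}\big[u^2-2uS_su+S_sI_h(u^2)\big](x).$$

This function does not depend on the kernel. Lemma 3.1 gives

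$$e_\alpha(s)\ge2^{-d}\sum_\epsilon\sum_{x\in\mathcal N_\alpha}\big(u(x+\epsilon s)-u(x)\big)^2\ge0.\tag{3.2}$$

**Lemma 3.2.** *With the weights (2.3),*

$$2a(u,u)=\sum_\alpha w_\alpha\int e_\alpha(s)\gamma(s)\,ds .$$

*Proof.* A compactly supported Lipschitz function $v$ satisfies $\sum_{x\in\mathcal N}|v(x+s)-v(x)|\le C_v\min(1,|s|)$. This justifies the interchanges of sums and integrals below.

Put $v=I_h(u^2)$. At a node, the bracket defining $e_\alpha$ equals $-2u(S_su-u)+(S_sv-v)$. Hence

$$\sum_\alpha w_\alpha\int e_\alpha\gamma\,ds=2a(u,u)+\sum_\alpha w_\alpha\sum_{x\in\mathcal N_\alpha}\mathcal Lv(x).$$

For $y\in\mathcal N_\beta$, translation invariance gives $\sum_{x\in\mathcal N_\alpha}\mathcal L\phi_y(x)=q_{\alpha\beta}$. Since $v$ is a finite combination of the $\phi_y$, the last term vanishes by (2.3). □

**Theorem 3.3.** *Assume (K1). For every $d\ge1$, every $h>0$, and every compactly supported $u\in V_h\setminus\{0\}$,*

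$$(\mathcal W\mathcal Au,u)\ge\frac12\sum_\alpha w_\alpha\sum_{x\in\mathcal N_\alpha}\int\big(u(x+s)-u(x)\big)^2\gamma(s)\,ds>0.\tag{3.3}$$

*Consequently, for every bounded $\Omega$, the matrix $\mathcal W\mathcal A_h+\mathcal A_h^T\mathcal W$ is positive definite. All eigenvalues of $\mathcal A_h$ have positive real part, and $e^{-t\mathcal A_h}$, $t\ge0$, is a contraction in the norm $\|u\|_{\mathcal W}=(\mathcal Wu,u)^{1/2}$.*

*Up to a common factor, (2.3) is the only positive scaling of the block rows that makes the symmetric part semidefinite for all bounded $\Omega$.*

*Proof.* The first inequality follows from (3.2) and Lemma 3.2.

Suppose that the middle term of (3.3) vanishes. Choose a cube $Q=\frac12(j+[0,1]^d)$, $j\in\mathbb Z^d$, in which $\{\gamma>0\}$ has positive measure. For each node $x$, the function $u$ is a polynomial on $x+Q$ and equals $u(x)$ on a subset of positive measure. Thus $u$ is constant on $x+Q$. These cubes tile $\mathbb R^d$, so continuity and compact support give $u=0$.

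The statements on eigenvalues and on $e^{-t\mathcal A_h}$ follow by taking the $\mathcal W$ inner product of $\mathcal A_hu=\lambda u$, or of $u_t+\mathcal A_hu=0$, with $u$.

If weights $\tilde w$ give a semidefinite form for all $\Omega$, then the symmetric part $H(\theta)$ of $\operatorname{diag}(\tilde w)F(\theta)$ is semidefinite for every $\theta$. Since $F(0)\mathbf 1=0$, we have $\mathbf 1^TH(0)\mathbf 1=0$, and hence $H(0)\mathbf 1=0$. This says $F(0)^T\tilde w=0$, so $\tilde w$ is a multiple of $w$. □

## 4. Stability and convergence for nonincreasing kernels

We now assume (K2), and that $\Omega$ lies in a cube of side $L\ge h$ with edges parallel to the axes. The symbols $\lesssim$ and $\simeq$ hide constants that depend **only on $d$**. Put

$$\Lambda_n=\int\min\Big(1,\frac{|s|}h\Big)^n\gamma\,ds,\qquad \lambda(t)=\int\min\Big(1,\frac{t|s|}h\Big)^2\gamma\,ds,\qquad \lambda_\Omega=\int\min\Big(1,\frac{|s|}L\Big)^2\gamma\,ds .$$

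The sequence $\Lambda_n$ is nonincreasing. Moreover $\lambda_\Omega\le\Lambda_2$, and $\Lambda_2|\theta|^2\lesssim\lambda(|\theta|)$ on $[-\pi,\pi]^d$. The weights $w_\alpha$ with $\alpha\ne\emptyset$ tend to zero when the horizon is small relative to $h$, so uniform bounds need more than (3.3).

### 4.1. Estimates for the entries and the weights

A kernel satisfying (K2) is a positive superposition of indicator functions of balls $B_R$. An inequality that is linear in $\gamma$ therefore needs to be checked only for $\gamma=1_{B_R}$. For this kernel $\Lambda_n\simeq R^d\min(1,R)^n$ when $1\le n\le2d$. We distinguish two cases.

- A *small ball* has $R\le4\sqrt d$. It contains the cube $[0,\rho]^d$, where $\rho=R/(16\sqrt d)\le1/4$.
- A *large ball* has $R>4\sqrt d$. Then $x+B_R$ contains every cell whose center is within maximum-norm distance $J=\lfloor R/(2\sqrt d)\rfloor\ge2$ of $x$.

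Let $n_{\alpha\beta}=|\alpha\setminus\beta|+2|\beta\setminus\alpha|$. Let $n_\emptyset=2$, and $n_\alpha=1$ for $\alpha\ne\emptyset$. For $x\in\mathcal N_\alpha$ put $\bar q_{\alpha\beta}=\sum_{y\in\mathcal N_\beta}|\mathcal A_{xy}|$.

**Lemma 4.1.** *For $\alpha\ne\beta$ we have $q_{\alpha\beta}\simeq\bar q_{\alpha\beta}\simeq\Lambda_{n_{\alpha\beta}}$. For all $\alpha,\beta$,*

$$\bar q_{\alpha\beta}\lesssim\Lambda_1,\qquad |F_{\alpha\beta}(\theta)-F_{\alpha\beta}(0)|\lesssim\Lambda_{n_\alpha}|\theta|^2+\lambda(|\theta|).$$

*For $\alpha\ne\emptyset$ we have $F_{\alpha\alpha}(\theta)\gtrsim\Lambda_1$.*

*Proof.* For $y\ne x$ we have $\mathcal A_{xy}=-\int S_s\phi_y(x)\gamma\,ds$, and $S_s\phi_y(x)$ is a product of one-dimensional factors. For $t=|s_k|\le1/2$, the nonzero factors are as follows.

| | $y_k=x_k$ | $y_k=x_k\pm\frac12$ | $y_k=x_k\pm1$ |
|---|---|---|---|
| $k\notin\alpha$ | $1-4t^2$ | $2t^2$ | $0$ |
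| $k\in\alpha$ | $(1-t)(1-2t)$ | $2t(1-t)$ | $-t(1-2t)/2$ |

For every $s$, the sum $\sum_y|S_s\phi_y(x)|$ is bounded, and only nodes with $|y-x|\le|s|+\sqrt d$ contribute. Hence, for $\beta\ne\alpha$,

$$\sum_{y\in\mathcal N_\beta}|S_s\phi_y(x)|\lesssim\min(1,|s|)^{n_{\alpha\beta}},\qquad \sum_{y\ne x}|S_s\phi_y(x)|\lesssim\min(1,|s|)^{n_\alpha}.$$

Since the rows of $\mathcal A$ sum to zero, all the upper bounds on $\bar q$ follow. From (2.2) we also get

$$|F_{\alpha\beta}(\theta)-F_{\alpha\beta}(0)|\lesssim\int\min(1,|s|)^{n_\alpha}\min\big(1,|\theta|(1+|s|)\big)^2\gamma\,ds .$$

Splitting this integral at $|s|=1$ gives the stated estimate.

For the lower bound on $q_{\alpha\beta}$, integrate $\Phi_\beta(x+s)$ over $[0,\rho]^d$ for a small ball and over the whole cells for a large ball. The results are $\gtrsim\rho^{d+n_{\alpha\beta}}$ and $\gtrsim R^d$, respectively.

Finally, if $k\in\alpha$, then $\sum_{y\in\mathcal N_\alpha}|\phi_y(x+s)|\le1-2\operatorname{dist}(s_k,\mathbb Z)$. Thus

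$$F_{\alpha\alpha}(\theta)\ge2\int\operatorname{dist}(s_k,\mathbb Z)\,\gamma\,ds\gtrsim\Lambda_1,$$

where the last step is checked in the same two cases. □

**Lemma 4.2.** *The weights have the following properties.*

(a) *$w_\alpha\bar q_{\alpha\beta}\lesssim\Lambda_1\min(w_\alpha,w_\beta)$ for all $\alpha,\beta$.*

(b) *$w_\beta\lesssim w_\alpha$ if $\alpha\subseteq\beta$. In particular, $w_\beta\lesssim1$.*

(c) *For each $\beta\ne\emptyset$ there is $\alpha\subsetneq\beta$ with $w_\beta\Lambda_1\lesssim w_\alpha\Lambda_{2|\beta\setminus\alpha|}$. In particular, $w_\beta\Lambda_1\lesssim\Lambda_2$.*

(d) *$w_\beta\gtrsim(\Lambda_2/\Lambda_1)^{2d-1}$ for all $\beta$.*

*Proof.* For $\alpha\ne\beta$, equation (2.3) implies

$$w_\alpha q_{\alpha\beta}\le w_\beta|q_{\beta\beta}|\lesssim w_\beta\Lambda_1.\tag{4.1}$$

Together with Lemma 4.1 this gives (a). For $k\in\beta$ we have $q_{\beta,\beta\setminus\{k\}}\simeq\Lambda_1$. So (4.1) gives $w_\beta\lesssim w_{\beta\setminus\{k\}}$, and (b) follows.

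For (c), let $U=\{\zeta:\zeta\supseteq\beta\}$. Sum the equations (2.3) over the columns in $U$ and use the zero row sums. This gives the equality in

$$w_\beta\Lambda_1\lesssim\sum_{\zeta\in U,\ \eta\notin U}w_\zeta q_{\zeta\eta}=\sum_{\zeta\in U,\ \eta\notin U}w_\eta q_{\eta\zeta}\lesssim\sum_{\eta\notin U}w_{\eta\cap\beta}\,\Lambda_{2|\beta\setminus\eta|}.$$

Take $\alpha=\eta\cap\beta$ for the largest term on the right.

For (d), apply (4.1) with $\alpha=\emptyset$ to get $w_\beta\gtrsim\Lambda_{2d}/\Lambda_1$. Jensen's inequality for the probability measure $\min(1,|s|)\gamma\,ds/\Lambda_1$ gives $\Lambda_{2d}/\Lambda_1\ge(\Lambda_2/\Lambda_1)^{2d-1}$. □

### 4.2. Uniform stability

We compare $a$ with the symmetric energy

$$\mathcal E(u)=\big\|\lambda(|\theta|)^{1/2}\hat u_\emptyset\big\|^2+\Lambda_1\sum_{\alpha\ne\emptyset}w_\alpha\|\hat u_\alpha-\hat u_\emptyset\|^2 .$$

**Lemma 4.3.** *For compactly supported $u\in V_h$, we have $a(u,u)\gtrsim\mathcal E(u)$.*

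*Proof.* For $\alpha\subsetneq\beta$, let $Z$ be the set of vectors with entries $\pm1$ on $\beta\setminus\alpha$ and $0$ elsewhere. Put

$$D_{\alpha\beta}=\sum_{x\in\mathcal N_\alpha}\sum_{z\in Z}\big(u(x+z/2)-u(x)\big)^2 .$$

Let $c=\prod_{k\in\beta\setminus\alpha}\cos(\theta_k/2)\in[0,1]$. The average of $|e^{i\theta\cdot z/2}\hat u_\beta-\hat u_\alpha|^2$ over $z\in Z$ equals

$$c\,|\hat u_\beta-\hat u_\alpha|^2+(1-c)\big(|\hat u_\alpha|^2+|\hat u_\beta|^2\big).$$

By Parseval's identity,

$$D_{\alpha\beta}\gtrsim\|\hat u_\beta-\hat u_\alpha\|^2,\qquad D_{\emptyset,\{k\}}\gtrsim\|\theta_k\hat u_\emptyset\|^2.\tag{4.2}$$

We claim that

$$\int e_\alpha\gamma\,ds\gtrsim\Lambda_{2|\beta\setminus\alpha|}D_{\alpha\beta},\qquad \int e_\emptyset\gamma\,ds\gtrsim\big\|\lambda(|\theta|)^{1/2}\hat u_\emptyset\big\|^2.\tag{4.3}$$

Both inequalities are linear in $\gamma$, so we may take $\gamma=1_{B_R}$.

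*Small balls.* Let $s\in[0,\rho]^d$ and $x\in\mathcal N_\alpha$. In a direction $k\notin\alpha$, the coordinate $x_k$ is a midpoint. Averaging a function of $V_h$ over $x_k\pm s_k$ therefore equals averaging it over $x_k+z_k/2$ with weights $m_{2s_k}(z_k)$. Use this for $u$ and $I_h(u^2)$ in the definition of $e_\alpha$. Then apply Lemma 3.1 in the variables $k\in\alpha$ only, with the other variables frozen at nodal values. The result is

$$e_\alpha(s)\ge\sum_{x\in\mathcal N_\alpha}\sum_z\prod_{k\notin\alpha}m_{2s_k}(z_k)\;2^{-d}\sum_\epsilon\big(u(x+z/2+\epsilon s')-u(x)\big)^2 .$$

Here $z\in\{-1,0,1\}^d$ vanishes on $\alpha$, and $s'$ agrees with $s$ on $\alpha$ and vanishes elsewhere.

Keep only $z\in Z$ and $\epsilon=(1,\dots,1)$. The product of weights is then $\gtrsim\prod_{k\in\beta\setminus\alpha}s_k^2$. The expression being squared is a $\mathbb Q_2$ polynomial in $s'$. By scaling and equivalence of norms, its mean square on $[0,\rho]^{|\alpha|}$ dominates a constant times its square at $0$. Integrating over $[0,\rho]^d$ gives

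$$\int_{B_R}e_\alpha\,ds\gtrsim\rho^{d+2|\beta\setminus\alpha|}D_{\alpha\beta}.$$

This is the first part of (4.3). The second follows from it and (4.2), since $\lambda(|\theta|)\lesssim\Lambda_2|\theta|^2$ for a small ball.

*Large balls.* By (3.2) and equivalence of norms on each cell $K$,

$$\int_{B_R}e_\alpha\,ds\gtrsim\sum_{x\in\mathcal N_\alpha}\ \sum_{K\subset x+B_R}\ \sum_{y\in K\cap\mathcal N}\big(u(y)-u(x)\big)^2 .$$

The innermost sum is at least $\frac12(u(y)-u(y'))^2$ for any two nodes $y,y'$ of $K$. Every cell occurs for $\gtrsim R^d$ nodes $x$, and every pair in $D_{\alpha\beta}$ lies in a common cell. This proves the first part of (4.3).

For the second part, take $\alpha=\emptyset$ and keep only the centers $y$. Then use

$$\sum_{|j|_\infty\le J}|e^{ij\cdot\theta}-1|^2=2(2J+1)^d\Big(1-\prod_k\frac{\sin((J+\frac12)\theta_k)}{(2J+1)\sin(\theta_k/2)}\Big)\gtrsim J^d\min(1,J|\theta|)^2\simeq\lambda(|\theta|).$$

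*Conclusion.* Return to the given kernel. Lemma 3.2, (4.2), and (4.3) show that $a(u,u)$ controls the first term of $\mathcal E(u)$. They also show that it controls $w_\alpha\Lambda_{2|\beta\setminus\alpha|}\|\hat u_\beta-\hat u_\alpha\|^2$ whenever $\alpha\subsetneq\beta$. Given $\beta\ne\emptyset$, choose $\alpha$ as in Lemma 4.2(c). Using also Lemma 4.2(b),

$$\Lambda_1w_\beta\|\hat u_\beta-\hat u_\emptyset\|^2\lesssim w_\alpha\Lambda_{2|\beta\setminus\alpha|}\|\hat u_\beta-\hat u_\alpha\|^2+\Lambda_1w_\alpha\|\hat u_\alpha-\hat u_\emptyset\|^2 .$$

Induction on $|\beta|$ finishes the proof. □

**Lemma 4.4.** *For compactly supported $u,v\in V_h$, we have $|a(u,v)|^2\lesssim\mathcal E(u)\mathcal E(v)$.*

*Proof.* Let $M(\theta)=\operatorname{diag}(w)F(\theta)$ and $\lambda=\lambda(|\theta|)$. Since $w_\alpha\Lambda_{n_\alpha}\lesssim\Lambda_2$, Lemmas 4.1 and 4.2 give

$$|M_{\alpha\beta}(\theta)|\lesssim\Lambda_1\min(w_\alpha,w_\beta),\qquad |M_{\alpha\beta}(\theta)-M_{\alpha\beta}(0)|\lesssim\lambda .$$

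All row sums and all column sums of $M(0)$ vanish. Therefore

$$|\mathbf 1^TM\mathbf 1|\lesssim\lambda,\qquad |(M\mathbf 1)_\alpha|+|(M^T\mathbf 1)_\alpha|\lesssim\min(\lambda,\Lambda_1w_\alpha)\le(\lambda\Lambda_1w_\alpha)^{1/2}.$$

Also $|M_{\alpha\beta}|\lesssim\Lambda_1(w_\alpha w_\beta)^{1/2}$. Write $\hat u=\hat u_\emptyset\mathbf 1+(\hat u-\hat u_\emptyset\mathbf 1)$, and split $\hat v$ in the same way. These bounds control the four resulting terms of $\hat v^*M\hat u$. The Cauchy–Schwarz inequality in $\theta$ gives the claim. □

**Theorem 4.5.** *Assume (K2), and let $\Omega$ lie in a cube of side $L\ge h$. With constants depending only on $d$,*

$$(\mathcal W\mathcal A_hu,u)\gtrsim\lambda_\Omega\|u\|_{\mathcal W}^2,\qquad |(\mathcal W\mathcal A_hu,v)|^2\lesssim(\mathcal W\mathcal A_hu,u)(\mathcal W\mathcal A_hv,v).\tag{4.4}$$

*If $\mathcal A_hu=f$, then in the unweighted norm*

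$$\|u\|\lesssim\frac{[f]}{\lambda_\Omega},\qquad [f]:=\|f_\emptyset\|+\frac{\Lambda_2}{\Lambda_1}\sum_{\alpha\ne\emptyset}\|f_\alpha\|.\tag{4.5}$$

*In particular, $\|\mathcal A_h^{-1}\|_2\lesssim\lambda_\Omega^{-1}$.*

*Proof.* Extend $u$ by zero. Since $u_\emptyset$ has at most $(2L)^d$ nonzero entries, $|\hat u_\emptyset|^2\le(2L)^d\|u_\emptyset\|^2$. The region $|\theta|_\infty\le1/L$ therefore carries at most the fraction $(2/\pi)^d$ of $\|\hat u_\emptyset\|^2$. Outside this region $\lambda(|\theta|)\ge\lambda_\Omega$. Thus $\lambda_\Omega\|u_\emptyset\|^2\lesssim\mathcal E(u)$. Because $\lambda_\Omega\le\Lambda_1$ and $w_\alpha\lesssim1$, also $\lambda_\Omega\|u\|_{\mathcal W}^2\lesssim\mathcal E(u)$. Lemmas 4.3 and 4.4 now give (4.4).

Put $\varepsilon=\Lambda_2/\Lambda_1$. For $\alpha\ne\emptyset$, the bounds $w_\alpha\lesssim\varepsilon$ and $\Lambda_1^{-1}\le\varepsilon/\lambda_\Omega$ yield

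$$w_\alpha\|u_\alpha\|\le w_\alpha\|u_\emptyset\|+\big(w_\alpha\mathcal E(u)/\Lambda_1\big)^{1/2}\lesssim\varepsilon\big(\mathcal E(u)/\lambda_\Omega\big)^{1/2}.$$

Hence $\mathcal E(u)\lesssim(\mathcal Wf,u)\lesssim[f]\,(\mathcal E(u)/\lambda_\Omega)^{1/2}$, and so

$$\|u\|_{\mathcal W}\lesssim[f]/\lambda_\Omega.\tag{4.6}$$

It remains to remove the weights. For $\alpha\ne\emptyset$, test block row $\alpha$ with $u_\alpha$. We have $n_{\alpha\beta}\ge2$ unless $\beta\subseteq\alpha$, so Lemma 4.1 gives

$$\Lambda_1\|u_\alpha\|\lesssim\|f_\alpha\|+\Lambda_1\sum_{\beta\subsetneq\alpha}\|u_\beta\|+\Lambda_2\|u\| .$$

Induction on $|\alpha|$, starting from (4.6) for $u_\emptyset$, gives

$$\|u\|\le C_d\big([f]/\lambda_\Omega+\varepsilon\|u\|\big).$$

If $\varepsilon\le1/(2C_d)$, this proves (4.5). Otherwise all weights are $\gtrsim1$ by Lemma 4.2(d), and (4.5) follows from (4.6). □

**Remark 4.1.** The weights also supply a restriction operator for multigrid. Let $P$ be any prolongation with full column rank, and restrict with $P^T\mathcal W$. Under (K1), the coarse matrix $P^T\mathcal W\mathcal A_hP$ has positive definite symmetric part. The coarse-grid projection $\Pi$ satisfies $a(\Pi u,\Pi u)=a(u,\Pi u)$. Under (K2), (4.4) therefore bounds $\Pi$ in the norm $a(\cdot,\cdot)^{1/2}$ by a constant depending only on $d$. Scaling block rows preserves the Toeplitz structure used in [4].

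### 4.3. Convergence

Let $C_b^4(\mathbb R^d)$ consist of the functions with bounded continuous derivatives of orders $0$ to $4$. Let $M_4$ bound the fourth derivatives of $u$.

**Lemma 4.6.** *If $u\in C_b^4(\mathbb R^d)$ and $x\in\mathcal N_\alpha$, then $|\mathcal L(I_hu-u)(x)|\lesssim M_4h^4\Lambda_{n_\alpha}$.*

*Proof.* It suffices to prove

$$\Big|\int_{B_R}(I_hu-u)(x+s)\,ds\Big|\lesssim M_4h^4R^d\min(1,R/h)^{n_\alpha}.$$

Quadratic polynomials are interpolated exactly. A homogeneous cubic in $s$ and its interpolant are both odd about $x$. We may therefore subtract the cubic Taylor polynomial at $x$ and assume $|D^ku(x+s)|\lesssim M_4|s|^{4-k}$ for $0\le k\le4$.

Let $R\ge h/2$. Each cell inside the ball contributes $\mathcal O(M_4h^{d+4})$, because the tensor Simpson rule is exact for cubics. There are $\mathcal O((R/h)^d)$ such cells. On each of the $\mathcal O((R/h)^{d-1})$ cells cut by the sphere, $|I_hu-u|\lesssim M_4h^3R$. The total is $\mathcal O(M_4h^4R^d)$.

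Let $R<h/2$. On the cells containing $x$, the interpolant has nodal values $\mathcal O(M_4h^4)$ and vanishes at $x$. Hence $|I_hu(x+s)|\lesssim M_4h^4|s|/h$. If $x$ is a center, the ball lies in one cell and the linear part of $I_hu$ integrates to zero. What remains is $\mathcal O(M_4h^4|s|^2/h^2)$. The term $|u(x+s)|\lesssim M_4|s|^4$ satisfies both bounds. □

**Theorem 4.7.** *Assume (K2), let $\Omega$ lie in a cube of side $L\ge h$, and let $u\in C_b^4(\mathbb R^d)$ solve (2.1). Then*

$$\Big(h^d\sum_{x\in\Omega\cap\mathcal N}|u(x)-u_h(x)|^2\Big)^{1/2}\lesssim\frac{L^{d/2}M_4}{\lambda_\Omega}\,h^2\int\min(h,|s|)^2\gamma(s)\,ds.\tag{4.7}$$

*Suppose also that $\gamma$ is supported in $B_\delta$, with $\delta\le L$ and $\int|s|^2\gamma\,ds=2d$. Then the error is*

$$\lesssim L^{2+d/2}M_4\min\big\{h^2,\ h^4\|\gamma\|_{L^1}\big\}.$$

*For such a kernel, if $u\in C_b^4(\mathbb R^d)$ instead solves $-\Delta u=f$ in $\Omega$ and equals $g$ outside, the error is $\lesssim L^{2+d/2}M_4(h^2+\delta^2)$.*

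*Proof.* We have $\mathcal A_h(u_h-I_hu)=\tau$, where $\tau=\mathcal L(I_hu-u)$ at the nodes in $\Omega$. Lemma 4.6 gives $[\tau]\lesssim(L/h)^{d/2}M_4h^4\Lambda_2$, and (4.5) yields (4.7).

For the normalized kernel $\lambda_\Omega=2d/L^2$, which gives the second bound. In the last case, $\tau$ contains the additional term $\mathcal Lu-\Delta u$. By Taylor's formula it is $\mathcal O(M_4\int|s|^4\gamma\,ds)=\mathcal O(M_4\delta^2)$. □

The last statement is asymptotic compatibility, in the sense of [10], for smooth solutions. If $\gamma=\delta^{-d-2}\gamma_1(s/\delta)$ with $\gamma_1$ integrable, the second bound is $\mathcal O(\min\{h^2,h^4/\delta^2\})$. For $\delta=h^b$ this is the order $\max\{2,4-2b\}$, which was proved in [6] for the modified scheme and observed in [4] for the standard one. Here $\delta/h$ need not be an integer. For $\gamma=|s|^{-d-\sigma}$ with $0<\sigma<1$, (4.7) gives order $4-\sigma$.

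## 5. Application to the peridynamic system

Let $\Omega=(0,1)$ and $h=1/N$. Let $\gamma=3\delta^{-3}1_{(-\delta,\delta)}$, where $\delta=rh$ and $r$ is a positive integer. The matrix (1.1) of [4] is $\mathcal A_h^N=(2\delta^3/h)\mathcal A_h$. The matrix $\mathcal A_h^S$ of [4, 6] uses the vertex stencil at every node.

Formula (2.4) gives $\mathcal W=\operatorname{diag}(\frac12I,I)$, which is the ratio of the Simpson weights. These weights are unequal. By the uniqueness statement in Theorem 3.3, the unscaled matrix $\mathcal A_h^N$ does have an indefinite symmetric part for each fixed $r$ and all large $N$. After scaling, it is close to symmetric.

**Theorem 5.1.** *For all $N$ and $r$ and all complex vectors $u$,*

$$|\operatorname{Im}(\mathcal W\mathcal A_h^Nu,u)|\le\tfrac1{12}\operatorname{Re}(\mathcal W\mathcal A_h^Nu,u),\qquad \big\|I-(\mathcal A_h^S)^{-1}\mathcal W\mathcal A_h^N\big\|_{\mathcal A_h^S}\le\tfrac35 .$$

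*Proof.* Put $c=\cos(\theta/2)$, $z=1-c^2$, and $\kappa=\sin(r\theta)/(r\sin\theta)\in[-1,1]$. Summing (2.2), the symbols of $\mathcal A^S/(4r)$ and $2\mathcal W\mathcal A^N/(4r)$ are

$$\Sigma=\begin{pmatrix}3-\kappa c^2&-2\kappa c\\-2\kappa c&3-\kappa c^2\end{pmatrix},\qquad M=\Sigma+\begin{pmatrix}0\\1\end{pmatrix}b^T,\qquad b=\begin{pmatrix}-\kappa zc\\3-3\kappa c^2\end{pmatrix}.$$

It suffices to prove, for $\xi,\eta\in\mathbb C^2$,

$$|\operatorname{Im}\xi^*M\xi|\le\tfrac1{12}\operatorname{Re}\xi^*M\xi,\qquad |\eta^*(\Sigma-M/2)\xi|\le\tfrac35(\xi^*\Sigma\xi)^{1/2}(\eta^*\Sigma\eta)^{1/2}.$$

Indeed, integration in $\theta$ transfers both inequalities to every principal submatrix. Both are preserved under convex combinations of the pair $(\Sigma,M)$, which is affine in $\kappa$. So we need only treat $\kappa=\pm1$, and by continuity we may assume $z>0$.

The matrix $\Sigma^{-1/2}M\Sigma^{-1/2}$ is a rank-one perturbation of $I$. It is orthogonally similar to

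$$T=\begin{pmatrix}1&0\\ \zeta&1+\nu\end{pmatrix},\qquad \nu=(\Sigma^{-1}b)_2,\qquad \zeta^2=\frac{b_1^2}{\det\Sigma}.$$

For $\kappa=1$,

$$\nu=\frac{4+5z}{8+z},\qquad \zeta^2=\frac{z(1-z)}{8+z}.$$

For $\kappa=-1$,

$$\nu=\frac{9+10c^2+5c^4}{9+2c^2+c^4},\qquad \zeta^2=\frac{z^2c^2}{9+2c^2+c^4}.$$

In both cases $\frac12\le\nu\le2$ and $\zeta^2\le\frac1{32}$. Thus $\|I-T/2\|_2\le\frac12+\frac{|\zeta|}2<\frac35$. Moreover,

$$|\operatorname{Im}\xi^*T\xi|\le|\zeta||\xi_1\xi_2|,\qquad \operatorname{Re}\xi^*T\xi\ge(\sqrt6-|\zeta|)|\xi_1\xi_2|.$$

Since $13|\zeta|<\sqrt6$, the sector bound follows. □

In the $\mathcal W$ inner product, the numerical range of $\mathcal A_h^N$ thus lies within $5^\circ$ of the positive real axis. The BDF methods of orders one to six all have stability angles above $17^\circ$ [8]. Their stability regions therefore contain the numerical range of $-\tau\mathcal A_h^N$ for every time step $\tau>0$. This includes the BDF4 method used in [4].

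The second bound shows that the iteration

$$u\leftarrow u+(\mathcal A_h^S)^{-1}\mathcal W(f-\mathcal A_h^Nu)$$

contracts the error by a factor of at most $3/5$. The nonsymmetric system can therefore be solved to a given relative accuracy by a number of symmetric solves that is independent of $N$ and $r$.

## 6. Instability for higher degree

Let $d=1$, $\Omega=(0,1)$, and $h=1/N$. Let $\mathcal A_h^{(p)}$ be the nodal collocation matrix for continuous piecewise polynomials of degree $p$. We use the kernel $h^{-3}\gamma(s/h)$, where $\gamma$ is fixed and satisfies (K1).

For $p=1$ the matrix is symmetric and diagonally dominant with positive diagonal. For $p=2$ the weights (2.3) do not depend on $h$. In both cases $\|e^{-t\mathcal A_h^{(p)}}\|_2$ is bounded uniformly in $h$ and $t\ge0$. We show that this fails from degree three on. A similar threshold has been reported for element-based semi-Lagrangian advection [3].

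**Theorem 6.1.** *Use Gauss–Lobatto nodes with any $p\ge3$, or equispaced nodes with $p\in\{3,4\}$. There is an even, nonnegative $\gamma\in C_c^\infty(\mathbb R)$ such that*

$$\sup_{0\le t\le1}\big\|e^{-t\mathcal A_h^{(p)}}\big\|_2\to\infty\qquad\text{as }h\to0 .$$

*Proof.* Work on the whole line with unit cells. Let the reference cell have nodes $-\frac12=t_0<\dots<t_p=\frac12$, Lagrange polynomials $l_j$, and node polynomial $\omega(x)=\prod_j(x-t_j)$. Let $I$ denote piecewise interpolation. Integrals of periodic functions with respect to $dx$ or $ds$ are over one period.

*Step 1: a periodic eigenvalue problem.* For periodic nodal data $y\in\mathbb C^p$, the function

$$I_\theta y=e^{-i\theta x}I(e^{i\theta\,\cdot}y)$$

is continuous and 1-periodic. Let $\psi$ be real, even, continuous, 1-periodic, and of mean zero. Let $K(\theta,\varepsilon)y$ be the nodal values of the periodic convolution $(1+\varepsilon\psi)*I_\theta y$.

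The matrix $K(0,0)$ has rank one and the simple eigenvalue $1$. Near $(0,0)$ there is therefore an analytic eigenvalue $\nu(\theta,\varepsilon)$, with an analytic left eigenvector $\ell$ normalized by $\ell\cdot\mathbf 1=1$. Reflection and complex conjugation each replace $\theta$ by $-\theta$, so $\nu$ is real and even in $\theta$. With $E_\theta=I_\theta\mathbf 1-1$,

$$\nu-1=\int E_\theta\,dx+\varepsilon\,\ell\cdot(\psi*E_\theta).\tag{6.1}$$

The divided-difference formula for the interpolation error gives, on the reference cell,

$$E_\theta(x)=-\frac{(i\theta)^{p+1}}{(p+1)!}\,\omega(x)+\frac{(p+1)(i\theta)^{p+2}}{(p+2)!}\,x\,\omega(x)+\mathcal O(\theta^{p+3}).$$

Let $m$ be the even number in $\{p+1,p+2\}$. Let $\Psi$ be the coefficient of $\theta^m$ in $E_\theta$, extended periodically. On the reference cell, $\Psi$ is a real even polynomial of degree $m$. It vanishes at all nodes and has simple zeros at $\pm\frac12$. By (6.1) and evenness,

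$$\nu=1+c(\varepsilon)\theta^m+\mathcal O(\theta^{m+2}),\qquad c(0)=\int\Psi\,dx .$$

*Step 2: making $c(\varepsilon)$ positive.* For equispaced nodes with $p=3$, we have $\Psi=-\omega/24$ and $\int\omega\,dx=-1/270$. With $p=4$, we have $\Psi=-x\omega/144$ and $\int x\omega\,dx=-1/2688$. In both cases $c(0)>0$, and we take $\varepsilon=0$.

The Gauss–Lobatto rule has weights $b_j>0$ and is exact up to degree $2p-1$. For $p\ge3$ we have $m\le2p-1$, so $c(0)=0$. Exactness also gives $\int(t_j-x)l_j\,dx=0$. Hence

$$\ell(\theta,0)\cdot y=\frac{\int I_\theta y\,dx}{\int I_\theta\mathbf 1\,dx}=\sum_{j=0}^pb_jy_j+\mathcal O(\theta^2).$$

From (6.1) we obtain

$$c'(0)=\int\psi H\,ds,\qquad H(s)=\sum_{j=0}^pb_j\Psi(t_j+s).$$

The function $H$ is even. The terms $j=0$ and $j=p$ coincide and have a corner at $s=0$, while the other terms are smooth there. So $H$ is not constant. The choice $\psi=H-\int H\,ds$ gives $c'(0)=\int\psi^2\,ds>0$. Fix a small $\varepsilon>0$ with $c(\varepsilon)>0$ and $1+\varepsilon\psi>0$.

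*Step 3: a kernel on the line.* Fix a small $\theta>0$ such that $\nu>1$ and $2\pi/\theta$ is irrational. Take an even probability measure $\mu$ on $\mathbb R$ as kernel. The infinite collocation matrix maps $e^{i\theta x}y$ to the nodal values of

$$e^{i\theta x}\Big[y(x)-\int_{\mathbb R}e^{i\theta s}\,I_\theta y(x+s)\,d\mu(s)\Big].$$

If $\mu$ is supported in $(2\pi/\theta)\mathbb Z$, the factor $e^{i\theta s}$ equals $1$. This lattice is dense modulo $1$. Even, finitely supported probability measures on it therefore approximate $(1+\varepsilon\psi)\,ds$ weakly modulo $1$.

For a good enough approximation, the $p\times p$ matrix in brackets has an eigenvalue near $1-\nu<0$. A sufficiently narrow even mollification of $\mu$ gives a nonnegative $\gamma\in C_c^\infty(\mathbb R)$ for which this matrix still has an eigenvalue with real part $-\sigma<0$.

Truncating the corresponding wave $e^{i\theta x}y$ shows that this eigenvalue lies in the $\ell^2$ spectrum of the infinite matrix $\mathcal A^{(p)}$. Thus $\|e^{-T\mathcal A^{(p)}}\|\ge e^{\sigma T}$ for every $T>0$.

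Up to translation, the matrices $h^2\mathcal A_h^{(p)}$ are finite sections that converge strongly to $\mathcal A^{(p)}$. They are uniformly bounded, so their exponentials also converge strongly. Therefore

$$\liminf_{h\to0}\big\|e^{-Th^2\mathcal A_h^{(p)}}\big\|_2\ge e^{\sigma T}.$$

Since $Th^2\le1$ for small $h$ and $T$ is arbitrary, the theorem follows. □

## 7. Conclusions

On uniform Cartesian grids, standard quadratic collocation of volume-constrained nonlocal diffusion is positive definite after a scaling of its block rows, for every kernel satisfying (K1). For radial nonincreasing kernels it is stable uniformly in the horizon and the mesh size, and it converges for smooth solutions. No equation has to be modified. In one dimension, no higher Gauss–Lobatto degree is stable for all even kernels.

Several questions remain open.

- The kernels in Theorem 6.1 are not monotone, so the theorem does not decide whether higher degrees are stable under (K2).
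- Theorem 4.7 concerns the discrete $L^2$ norm and solutions that are smooth across $\partial\Omega$. Maximum-norm estimates and boundary singularities need further arguments.
- Lemma 3.1 uses the reflection symmetry of both the mesh and the kernel. It does not apply to graded meshes or to the vector-valued peridynamic system.
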